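\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{alemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Sl}{\mathcal S_\lambda}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\begin{document}

\title{\bf Correcting the winner's curse under unknown, SNP-specific and
non-normal sample structure in Mendelian randomization: matched estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bivariate rerandomized inverse variance weighted (BRIVW) estimator of Liu
et al.\ (2026) is consistent and asymptotically normal after instrument
selection, provided that the errors of the summary statistics are normal and
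that three known constants describe sample structure. We show that it can be
inconsistent when sample structure varies between SNPs, even if the supplied
error covariance is exactly right. We propose a matched estimator that takes
its randomization from two control SNPs. It needs only exchangeability within
each matched set and moment conditions, so the error distribution may be
unknown, non-normal and different for every instrument. With null controls, it
has the guarantees of BRIVW under the same instrument-strength conditions, and
the model of Liu et al.\ is the special case of simulated controls. When no
controls can be named, a second estimator allows a separate unknown normal
error covariance for every pair of SNPs. It is asymptotically normal and
attains the minimax rate of the model with a single unknown covariance. For $p$
SNPs, the sharp threshold on average instrument strength passes through
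$p^{-1/4},p^{-1/8},p^{-1/12},\ldots$ as the proportion of null SNPs falls past
$2/3,8/15,\ldots$, and the estimator adapts to this proportion.
\end{abstract}
{\it Keywords:} exchangeability, Mendelian randomization, minimax rate, sample
structure, weak instruments, winner's curse

\section{Introduction}

Mendelian randomization (MR) estimates the effect of an exposure on an outcome
by treating single nucleotide polymorphisms (SNPs) as instrumental variables
(IVs). Most analyses rely on summary statistics from two genome-wide
association studies (GWASs). Two features of these data complicate inference.
The IVs are usually chosen for their observed association with the exposure,
which produces the winner's curse. In addition, sample structure, such as
overlapping participants and residual stratification, changes the joint
distribution of the estimation errors.

For independent samples, the debiased inverse variance weighted estimator (Ye,
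Shao, and Kang 2021) removes the bias due to many weak IVs. The rerandomized
(RIVW) estimator of Ma, Wang, and Wu (2023) also removes the winner's curse, by
adding simulated normal noise before selection.

Existing treatments of sample structure work through the error covariance.
MR-APSS (Hu et al.\ 2022) obtains it from linkage disequilibrium score
regression (LDSC; Bulik-Sullivan et al.\ 2015). Yang, Lorincz-Comi, and Zhu
(2023) correct their estimating equation with one covariance matrix for all
SNPs. Mo and Zhao (2026) allow SNP-specific normal errors with known
covariances and avoid selection. The closest work is that of Liu et al.\
(2026), whose bivariate RIVW (BRIVW) estimator handles selection and sample
structure together. Their main theorem gives consistency and asymptotic
normality for normal errors, with three LDSC intercepts treated as known. They
name the dependence on these inputs as a problem for future work.

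The difficulty is not only that the intercepts must be estimated. The cohorts
contributing to a meta-analysis differ between SNPs, and stratification affects
some loci much more than others. Selection favours the SNPs with the largest
errors, so the errors of the selected IVs need not resemble the genome-wide
average. We show that this can make BRIVW inconsistent even when it is given
the true covariance matrix.

We therefore replace knowledge of the error distribution by matching, and prove
three results. Theorem 1 extends the conclusions of Liu et al.\ to unknown,
SNP-specific and non-normal errors. Its estimator compares each candidate IV
with two controls whose errors are exchangeable with its own. Theorem 2 needs
no controls: for normal errors, it suffices that each SNP shares its unknown
covariance with one other SNP, that the matching is unrelated to the effects,
and that a positive proportion of SNPs is null. Theorem 3 shows that the rate
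in Theorem 2 is optimal even if all SNPs have the same covariance.

These results draw on several earlier ideas. The use of null markers to measure
stratification goes back to genomic control (Devlin and Roeder 1999).
Orthogonal transformations of replicates are a known way to split normal data
with unknown covariance (Dharamshi et al.\ 2024). With a single unknown normal
error covariance, a slope is identified when the latent regressor is not normal
(Geary 1942; Reiers{\o}l 1950), and Bickel and Ritov (1987) estimate it
efficiently for a fixed regressor distribution. For detecting $s$ nonzero means
among $p$ with one unknown variance, Carpentier and Verzelen (2019) obtain the
squared separation $s^{1/2}p^{1/4}$ when $\sqrt p<s\le cp$, and show that it is
larger for denser signals. Our first threshold agrees with theirs.

Section 2 sets out the model, and Section 3 recalls the BRIVW estimator.
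Section 4 exhibits its bias and develops the two new estimators. Section 5
gives the lower bound, and Section 6 discusses limitations. Proofs are in the
appendices.

\section{Notation and Assumptions}

Let $\beta$ be the causal effect. For SNP $j$, let $\gamma_j$ be its effect on
the exposure, and let $\hat\gamma_j$ and $\hat\Gamma_j$ be its estimated
associations with the exposure and the outcome. We divide by the reported
standard error $s_j$ of $\hat\gamma_j$, which is treated as nonrandom and need
not be correct. With $x_j=\hat\gamma_j/s_j$, $y_j=\hat\Gamma_j/s_j$ and
$\mu_j=\gamma_j/s_j$, the model is
\begin{equation}\label{model}
x_j=\mu_j+e_j,\qquad y_j=\beta\mu_j+\alpha_j+f_j .
\end{equation}
Here $\alpha_j$ is the pleiotropic effect on the same scale, and
$\varepsilon_j=(e_j,f_j)^\top$ collects sampling error and sample structure. A
SNP is null if $\mu_j=0$. Limits are taken as the number $p$ of candidate IVs
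grows. All parameters may depend on $p$, and $\beta$ is bounded.

\begin{assumption}
The pleiotropic effects are independent of one another and of all exposure
effects and errors. They have mean zero and uniformly bounded third absolute
moments.
\end{assumption}

This is the balanced pleiotropy condition of Liu et al., with their moment
bound read on the scale of the standard errors. Equal variances are not needed.

We consider two designs. In the first, candidate $j$ carries the index $j0$ and
is matched with control SNPs $j1$ and $j2$. All three follow \eqref{model} with
nonrandom exposure effects. The constant $\eta>0$ will be the scale of the
randomization.

\begin{assumption}
The triples $(\varepsilon_{j0},\varepsilon_{j1},\varepsilon_{j2})$,
$1\le j\le p$, are independent, and one of the following holds.
\begin{enumerate}[(i)]
\item Each triple is exchangeable, and $\eta=\sqrt2$.
\item The members of triple $j$ are independent $N(0,\Sigma_j)$ vectors, and
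$\eta$ and the eigenvalues of $\Sigma_j$ are bounded away from zero and
infinity.
\end{enumerate}
\end{assumption}

In the second design there are no controls. The number $p$ is even, and the
candidates form $p/2$ pairs $\{j,j'\}$.

\begin{assumption}
\begin{enumerate}[(i)]
\item The errors are independent, $\varepsilon_j\sim N(0,\Sigma_j)$, and
$\Sigma_j=\Sigma_{j'}$. The eigenvalues of $\Sigma_j$ are bounded away from
zero and infinity.
\item The vector $(\mu_1,\ldots,\mu_p)$ is a uniformly random permutation of a
nonrandom vector and is independent of the errors. It has at least $\pi_0p$
zeros, where $\pi_0<1$ is bounded away from zero.
\end{enumerate}
\end{assumption}

\noindent\textbf{Remark.}
The error distributions, the matrices $\Sigma_j$ and the proportion $\pi_0$ are
unknown. Under Assumption 2(i), errors may be skewed, dependent within a
triple, and have a nonzero mean specific to the triple. Natural matching
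variables are the contributing cohorts, allele frequency and ancestry loadings.
The permutation in Assumption 3(ii) says that effect sizes are unrelated to
sample structure. If $\Sigma_j$ is constant, pairing the SNPs at random
guarantees it for any fixed effects. In the normal cases, matching can be
approximate. If the squared differences between matched covariance matrices sum
to $o(1)$, the Kullback--Leibler divergence from an exactly matched model is
$o(1)$, so the unconditional limit theorems below still apply.

Throughout, $c$ and $C$ are positive constants that depend only on the bounds
in the assumptions and may change between occurrences. The standard normal
density and distribution function are $\phi$ and $\Phi$. Conditional
convergence in distribution means that the conditional distribution function
converges in probability.

\section{Overview of the BRIVW Estimator}

Liu et al.\ (2026) take the errors to be independent and normal with known
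covariances, so that one may scale to $\Var(e_j)=1$. Put
$\theta_j=\Cov(e_j,f_j)$. They simulate $Z_j\sim N(0,\eta^2)$ and select the
set $\Sl=\{j:|x_j+Z_j|>\lambda\}$. The variables
\[
x_{j,\mathrm{ini}}=x_j-Z_j/\eta^2,\qquad
y_{j,\mathrm{ini}}=y_j-\theta_jZ_j/\eta^2
\]
are uncorrelated with $x_j+Z_j$, and normality makes them independent of
selection. Let $\E_Z$ average over $Z_j$, given the data and $j\in\Sl$. Their
estimator can be written as
\begin{equation}\label{brivw}
\hat\beta_{\mathrm{BRIVW}}
=\frac{\sum_{j\in\Sl}\E_Z\{x_{j,\mathrm{ini}}y_{j,\mathrm{ini}}
-\theta_j(1+\eta^{-2})\}/\Var(f_j)}
{\sum_{j\in\Sl}\E_Z\{x_{j,\mathrm{ini}}^2-(1+\eta^{-2})\}/\Var(f_j)} .
\end{equation}
Let $p_\lambda=|\Sl|$ and $\kappa_\lambda=p_\lambda^{-1}\sum_{j\in\Sl}\mu_j^2$.
Their Theorem 1 uses the conditions
\begin{equation}\label{old}
p_\lambda\pto\infty,\qquad \kappa_\lambda\sqrt{p_\lambda}\pto\infty,\qquad
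\frac{\max_{j\in\Sl}\mu_j^2}{\sum_{j\in\Sl}\mu_j^2}\pto0 .
\end{equation}
The first two give consistency, with error
$O_p\{\sqrt{1+\kappa_\lambda}/(\kappa_\lambda\sqrt{p_\lambda})\}$. All three
give a standard normal limit for the studentized estimator, conditional on
$\Sl$.

\section{Methods}

\subsection{Post-selection bias under heterogeneous sample structure}

After selection, a correct covariance matrix does not protect against bias.

\begin{lemma}
Fix $\lambda,\eta>0$. Let $\beta=0$ and $\alpha_j=0$. Let $\mu_j=1$ for
$\lfloor p^{3/4}\rfloor$ SNPs and $\mu_j=0$ for the rest. Draw the errors
independently from the equal mixture of $N(0,\Sigma_+)$ and $N(0,\Sigma_-)$,
where
\[
\Sigma_\pm=\begin{pmatrix}1\pm1/2&\pm1/4\\ \pm1/4&1\end{pmatrix}.
\]
Then $\Var(\varepsilon_j)=I_2$ and \eqref{old} holds. Nevertheless, BRIVW
computed with the covariance $I_2$ is inconsistent:
$1/\hat\beta_{\mathrm{BRIVW}}=O_p(1)$.
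\end{lemma}

Appendix A.1 contains the proof. Better estimates of the LDSC intercepts cannot
repair this example, so the estimator itself has to change.

\subsection{The matched RIVW estimator}

Under Assumption 2, we let the controls supply the randomization:
\[
\Sl=\Big\{j:\Big|x_{j0}+\frac{\eta}{\sqrt2}(x_{j1}+x_{j2})\Big|>\lambda\Big\}.
\]
The threshold $\lambda\ge0$ may depend on $p$. Define
\[
x_j^*=x_{j0}-\frac{x_{j1}+x_{j2}}{\sqrt2\,\eta},\qquad
x_j^\circ=\sqrt{\frac{1+\eta^{-2}}2}\,(x_{j1}-x_{j2}),
\]
and use the superscripts $*$ and $\circ$ for the same combinations of any other
quantity. When $\eta=\sqrt2$, selection depends on the sum
$x_{j0}+x_{j1}+x_{j2}$. It distorts the three errors equally, whatever the
three effects are, and the contrasts cancel the distortion.

\begin{lemma}
Let Assumption 2 hold, and let $\varepsilon_j^*$ and $\varepsilon_j^\circ$ have
finite second moments given $j\in\Sl$. Given this event, they have mean zero
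and the same covariance matrix.
\end{lemma}

The proof is in Appendix A.2. Thus $(x_j^*,y_j^*)$ is free of the winner's
curse, and $(x_j^\circ,y_j^\circ)$ measures its post-selection error
covariance. Put
\[
N_j=x_j^*y_j^*-x_j^\circ y_j^\circ,\qquad D_j=(x_j^*)^2-(x_j^\circ)^2 .
\]
By Lemma 2 and Assumption 1,
\begin{equation}\label{unbiased}
\E(D_j\mid j\in\Sl)=(\mu_j^*)^2-(\mu_j^\circ)^2,\qquad
\E(N_j-\beta D_j\mid j\in\Sl)=0 .
\end{equation}
The matched RIVW (MRIVW) estimator and its variance estimator are
\[
\hat\beta_{\mathrm{MRIVW}}=\frac{\sum_{j\in\Sl}N_j}{\sum_{j\in\Sl}D_j},\qquad
\widehat V_{\mathrm{MRIVW}}
=\frac{\sum_{j\in\Sl}(N_j-\hat\beta_{\mathrm{MRIVW}}D_j)^2}
{(\sum_{j\in\Sl}D_j)^2}.
\]
The limit theory needs a moment and nondegeneracy condition.

\begin{assumption}
For some fixed $r\in(2,3]$ and all $j$,
\[
\E(\|\varepsilon_j^*\|^{2r}+\|\varepsilon_j^\circ\|^{2r}\mid j\in\Sl)\le C,
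\qquad \Var(e_j^\circ\mid j\in\Sl)\ge c,
\]
and the covariance matrix of $(f_j^*,f_j^\circ)$ given
$(e_{j0},e_{j1},e_{j2})$ is at least $cI_2$.
\end{assumption}

Assumption 2(ii) implies Assumption 4 for every sequence of thresholds. Under
Assumption 2(i), suppose that each error is a normal sampling error, as in
(ii), plus an independent stratification term. Then Assumption 4 holds if
$\lambda$ is bounded and the stratification terms have bounded moments of some
order above four. It holds for all thresholds if these terms are uniformly
bounded. See Appendix A.2.

With $p_\lambda=|\Sl|$, define the net and gross instrument strengths
\[
\kappa_\lambda=\frac1{p_\lambda}\sum_{j\in\Sl}\{(\mu_j^*)^2-(\mu_j^\circ)^2\},
\qquad
\kappa_\lambda^+=\frac1{p_\lambda}\sum_{j\in\Sl}\{(\mu_j^*)^2+(\mu_j^\circ)^2\},
\]
and let $T_\lambda=|\kappa_\lambda|\sqrt{p_\lambda/(1+\kappa_\lambda^+)}$.

\begin{theorem}
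Under Assumptions 1, 2 and 4, if $T_\lambda\pto\infty$, then
\[
\hat\beta_{\mathrm{MRIVW}}-\beta=O_p(T_\lambda^{-1}).
\]
If in addition $p_\lambda\pto\infty$ and
\begin{equation}\label{nodom}
\frac{1}{(p_\lambda\kappa_\lambda)^2}
\sum_{j\in\Sl}\{(\mu_j^*)^2+(\mu_j^\circ)^2\}^2\pto0,
\end{equation}
then, conditional on $\Sl$,
\[
\widehat V_{\mathrm{MRIVW}}^{-1/2}(\hat\beta_{\mathrm{MRIVW}}-\beta)\dto N(0,1).
\]
When the controls are null, the first two conditions in \eqref{old} suffice for
the first conclusion, and all three suffice for the second.
\end{theorem}

Appendix B proves the theorem. It covers every model in Theorem 1 of Liu et al.
If the normal error distribution is known, we simulate two null controls from
it. Then $\eta(x_{j1}+x_{j2})/\sqrt2$ is their $Z_j$, and the selected set, the
conditions and the rate are the same as theirs. Averaging $N_j$ and $D_j$ over
the simulated controls, given the data and selection, even reproduces the
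summands of \eqref{brivw} apart from their weights. With matched controls,
Theorem 1 also covers the example of Lemma 1, in which BRIVW fails.

The controls need not be null, since \eqref{unbiased} holds regardless. For
example, let $\lambda=0$ and let the effects be drawn independently with mean
zero. Then $(\mu_j^*)^2-(\mu_j^\circ)^2$ has expectation
$\E\mu_{j0}^2-(\E\mu_{j1}^2+\E\mu_{j2}^2)/2$. The signal thus comes from
candidates being stronger than their controls on average.

A conservative confidence set is available with no moment or strength
condition. Suppose that Assumption 2(i) holds and that the pleiotropic effects
are identically distributed within triples. Put
\[
v_j(b)=(x_{j0}+x_{j1}-2x_{j2})\{y_{j0}-y_{j1}-b(x_{j0}-x_{j1})\}.
\]
Swapping the errors and pleiotropic effects of $j0$ and $j1$ preserves
selection and changes the sign of $v_j(\beta)$. As in Efron (1969), we may
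condition on the absolute values. By Hoeffding's inequality, the set of $b$
with $\{\sum_{\Sl}v_j(b)\}^2\le2\log(2/a)\sum_{\Sl}v_j(b)^2$ then covers
$\beta$ with probability at least $1-a$, for every $p$ and $\lambda$.

\subsection{The paired Stein estimator}

We now turn to Assumption 3. No SNP is known to be weaker than another, and the
$p/2$ covariance matrices are incidental parameters in the sense of Neyman and
Scott (1948). They cannot be estimated individually, but they can be cancelled.

\begin{lemma}
Let Assumption 3 hold, and let $h$ be bounded with a bounded continuous
derivative. Put $a_j=h(x_j)-x_jh'(x_{j'})$. Given the effects,
$a_j\varepsilon_j+a_{j'}\varepsilon_{j'}$ has mean zero.
\end{lemma}

The proof, in Appendix A.3, applies the identity of Stein (1981) to a vector
field with zero divergence. Ma and Ping (2017) use such fields to decorrelate
errors in message passing. Here $h$ acts as a smooth selection rule, and the
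lemma shows that it causes no winner's curse.

We learn $h$ in the manner of a kernel Stein discrepancy (Chwialkowski,
Strathmann, and Gretton 2016; Liu, Lee, and Jordan 2016). A fair coin assigns
each pair to a training set $\mathcal T$ or an estimation set $\mathcal E$. Let
\[
k(s,t)=\tfrac12\{e^{-(s-t)^2/2}-e^{-(s+t)^2/2}\},\qquad
\hat h(t)=\sum_{j\in\mathcal T}\{x_jk(x_j,t)-x_{j'}^2\,\partial_sk(x_j,t)\}.
\]
For $j\in\mathcal E$, compute $a_j$ with $h=\hat h$. For each pair
$P\subset\mathcal E$, put $N_P=\sum_{j\in P}a_jy_j$ and
$D_P=\sum_{j\in P}a_jx_j$. The paired Stein (PS) estimator and its variance
estimator are
\[
\hat\beta_{\mathrm{PS}}=\frac{\sum_PN_P}{\sum_PD_P},\qquad
\widehat V_{\mathrm{PS}}
=\frac{\sum_P(N_P-\hat\beta_{\mathrm{PS}}D_P)^2}{(\sum_PD_P)^2}.
\]

Its accuracy depends on the position of $\pi_0$ in the sequence
\[
w_l=\frac{(2l)!!}{(2l+1)!!},\qquad
(w_0,w_1,w_2,w_3,\ldots)=\Big(1,\frac23,\frac8{15},\frac{16}{35},\ldots\Big).
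\]
These are the central weights of Gauss--Hermite quadrature, and they decrease
to zero. Let $m\ge1$ satisfy $w_m\le\pi_0<w_{m-1}$, so that $m$ is bounded
under Assumption 3. Define
\begin{equation}\label{omega}
\kappa=\frac1p\sum_{j=1}^p\mu_j^2,\qquad \kappa_1=\min(\kappa,1),\qquad
\omega=\kappa_1^{2m-1}\,\frac{\pi_0-w_m+\kappa_1}{w_{m-1}-\pi_0+\kappa_1}.
\end{equation}

\begin{theorem}
Under Assumptions 1 and 3, suppose that
\begin{equation}\label{new}
\omega\kappa\sqrt p\to\infty,\qquad
\frac{\max_j\mu_j^2\,\log p}{\omega^2\sum_j\mu_j^2}\to0 .
\end{equation}
Then
\[
\hat\beta_{\mathrm{PS}}-\beta
=O_p\Big(\frac{\sqrt{1+\kappa}}{\omega\kappa\sqrt p}\Big),\qquad
\widehat V_{\mathrm{PS}}^{-1/2}(\hat\beta_{\mathrm{PS}}-\beta)\dto N(0,1).
\]
If $\max_j|\mu_j|$ is at most a fixed power of $\log p$, the second condition
in \eqref{new} follows from the first.
\end{theorem}

Appendix C proves the theorem. The estimator uses neither $\pi_0$ nor $\kappa$.
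To compare it with BRIVW, fix $\lambda$. Then $p_\lambda$ is of order $p$,
condition \eqref{old} implies $\kappa\sqrt p\to\infty$, and the BRIVW rate is
at best $\sqrt{1+\kappa}/(\kappa\sqrt p)$. Hence $\omega$ measures the cost of
not knowing the sample structure.

Often there is no cost in rate. By \eqref{omega}, $\omega$ is bounded away from
zero whenever $\kappa\ge c(1-\pi_0)$. Taking $\pi_0$ to be the actual null
proportion, this says that the average of $\mu_j^2$ over the non-null SNPs does
not vanish. In the main simulation design of Liu et al., that average has
expectation 5.

Either theorem gives an asymptotic $1-a$ confidence interval
$\hat\beta\pm\Phi^{-1}(1-a/2)\widehat V^{1/2}$.

\section{Optimality}

One cannot give up both normality and the distinction between candidates and
controls. Let all $\mu_j$ and $\tilde\mu_j$ be independent with one
distribution, and let the data be
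$\mu_j(1,\beta)+\tilde\mu_j(1,\tilde\beta)$ plus standard normal noise. Either
of the first two terms can be counted as error, so $\beta$ and $\tilde\beta$
cannot be distinguished.

The factor $\omega$ is also unavoidable. Let $\mathcal P(\kappa,\pi_0)$ consist
of the models under Assumption 3 in which $|\beta|\le1$, all $\alpha_j=0$,
\[
p^{-1}\sum_j\mu_j^2\ge\kappa,\qquad \max_j|\mu_j|\le4\sqrt m,
\]
and all SNPs have the \emph{same} covariance matrix, with eigenvalues in
$[1/2,3/2]$. Compute $\omega$ from $(\kappa,\pi_0)$ by \eqref{omega}. We
consider $\kappa\le1-\pi_0$, since $\omega$ is of order one otherwise.

\begin{theorem}
Let $1/p\le\kappa\le1-\pi_0$. There is a constant $c>0$, depending only on a
positive lower bound for $\pi_0$, such that every estimator $\hat\beta$
satisfies
\[
\sup_{\mathcal P(\kappa,\pi_0)}
\Pr\Big[|\hat\beta-\beta|\ge c\min\Big\{1,\frac1{\omega\kappa\sqrt p}\Big\}\Big]
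\ge\frac14 .
\]
\end{theorem}

Appendix D gives the proof. Theorem 2 applies along arbitrary sequences of
models, and $\omega$ is nondecreasing in $\kappa$. Thus uniformly consistent
estimation over $\mathcal P(\kappa,\pi_0)$ is possible if and only if
$\omega\kappa\sqrt p\to\infty$, and the PS estimator then attains the minimax
rate. It keeps this rate when the single unknown covariance is replaced by
$p/2$ of them. Table 1 lists the thresholds for fixed $\pi_0$. Formula
\eqref{omega} also describes the transitions between its rows, and the sparse
limit $\pi_0\to1$.

\begin{table}[ht]
\centering
\caption{Necessary and sufficient strength for uniformly consistent estimation.}
\medskip
\begin{tabular}{ll}
\toprule
Null proportion & Condition\\
\midrule
$2/3<\pi_0<1$ & $\kappa p^{1/4}\to\infty$\\
$\pi_0=2/3$ & $\kappa p^{1/6}\to\infty$\\
$8/15<\pi_0<2/3$ & $\kappa p^{1/8}\to\infty$\\
$w_m<\pi_0<w_{m-1}$ & $\kappa p^{1/(4m)}\to\infty$\\
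$\pi_0=w_m$ & $\kappa p^{1/(4m+2)}\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The guarantees of BRIVW do not require a known, common or normal error
distribution. Matched controls deliver them through exchangeability, and BRIVW
corresponds to simulating those controls. Without controls, pairing removes an
unknown normal covariance that changes from pair to pair, at the smallest
possible cost in rate.

Some limitations remain. First, matching is a substantive assumption, and the
quality of available matches has to be studied empirically. This article
reports no simulations or data analyses. Second, we have not optimized
constants. Real controls and sample splitting add noise, so BRIVW may be more
precise when its model is correct. Third, Theorem 2 does not reach very sparse
architectures with $\kappa\sqrt p$ bounded, which Theorem 1 can handle through
a growing threshold. Finally, we have retained balanced pleiotropy and
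independence between matched sets.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akhiezer, N. I. (1965). \emph{The Classical Moment Problem}. Oliver and Boyd.

Bickel, P. J., and Ritov, Y. (1987). Efficient estimation in the errors in
variables model. \emph{Annals of Statistics} 15, 513--540.

Bulik-Sullivan, B., et al.\ (2015). LD Score regression distinguishes
confounding from polygenicity in genome-wide association studies. \emph{Nature
Genetics} 47, 291--295.

Carpentier, A., and Verzelen, N. (2019). Adaptive estimation of the sparsity in
the Gaussian vector model. \emph{Annals of Statistics} 47, 93--126.

Chwialkowski, K., Strathmann, H., and Gretton, A. (2016). A kernel test of
goodness of fit. \emph{International Conference on Machine Learning}.

Devlin, B., and Roeder, K. (1999). Genomic control for association studies.
\emph{Biometrics} 55, 997--1004.

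Dharamshi, A., Neufeld, A., Gao, L. L., Bien, J., and Witten, D. (2024).
Decomposing Gaussians with unknown covariance. arXiv preprint.

Efron, B. (1969). Student's $t$-test under symmetry conditions. \emph{Journal
of the American Statistical Association} 64, 1278--1302.

Geary, R. C. (1942). Inherent relations between random variables.
\emph{Proceedings of the Royal Irish Academy A} 47, 63--76.

Hu, X., et al.\ (2022). Mendelian randomization for causal inference accounting
for pleiotropy and sample structure using genome-wide summary statistics.
\emph{Proceedings of the National Academy of Sciences} 119, e2106858119.

Liu, Q., Lee, J., and Jordan, M. (2016). A kernelized Stein discrepancy for
goodness-of-fit tests. \emph{International Conference on Machine Learning}.

Liu, X., Su, Y., Zeng, C., Ma, Y., Xu, S., Yin, P., and Wang, P. (2026).
Simultaneously accounting for the winner's curse and sample structure in
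Mendelian randomization: bivariate rerandomized inverse variance weighted
estimator. arXiv:2603.06078.

Ma, J., and Ping, L. (2017). Orthogonal AMP. \emph{IEEE Access} 5, 2020--2033.

Ma, X., Wang, J., and Wu, C. (2023). Breaking the winner's curse in Mendelian
randomization: rerandomized inverse variance weighted estimator. \emph{Annals
of Statistics} 51, 211--232.

Mo, L., and Zhao, Q. (2026). Identification and inference of bi-directional
causal effects in Mendelian randomization without instrument selection.
arXiv:2611.18291.

Neyman, J., and Scott, E. L. (1948). Consistent estimates based on partially
consistent observations. \emph{Econometrica} 16, 1--32.

Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables
which are subject to error. \emph{Econometrica} 18, 375--389.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal
distribution. \emph{Annals of Statistics} 9, 1135--1151.

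von Bahr, B., and Esseen, C.-G. (1965). Inequalities for the $r$th absolute
moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical
Statistics} 36, 299--303.

Wu, Y., and Yang, P. (2020). Optimal estimation of Gaussian mixtures via
denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.

Yang, Y., Lorincz-Comi, N., and Zhu, X. (2023). Unbiased estimation and
asymptotically valid inference in multivariable Mendelian randomization with
many weak instrumental variables. arXiv:2301.05130.

Ye, T., Shao, J., and Kang, H. (2021). Debiased inverse-variance weighted
estimator in two-sample summary-data Mendelian randomization. \emph{Annals of
Statistics} 49, 2079--2100.
\endgroup

\clearpage
\appendix
\begin{center}{\bf\large Supporting Information}\end{center}

\section{Post-selection bias and its removal}

\subsection{Proof of Lemma 1}

All selection probabilities are bounded away from zero. Hence $p_\lambda$ is of
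order $p$, the number of selected non-null SNPs is of order $p^{3/4}$, and
\eqref{old} holds.

Consider a null SNP and a mixture component in which $\Var(x)=\sigma^2$ and
$\Cov(x,y)=\theta$. Put $S=x+Z$, $V=\sigma^2+\eta^2$ and $t=\lambda/\sqrt V$.
Since $\Cov(y,S)=\Cov(y,x_{\mathrm{ini}})=\theta$ and
$\Cov(x_{\mathrm{ini}},S)=\sigma^2-1$,
\[
\E(yx_{\mathrm{ini}}\mid S)
=\theta+\frac{\theta(\sigma^2-1)}{V}\Big(\frac{S^2}{V}-1\Big).
\]
It follows that
\[
\E\{yx_{\mathrm{ini}}\mathbf 1(|S|>\lambda)\}
=2\theta\Phi(-t)+\frac{2\theta(\sigma^2-1)}{V}\,t\phi(t).
\]
The second term is positive in both components. The first has a positive
average, because the component with $\theta=1/4$ has the smaller $t$. BRIVW
uses $\theta_j=0$, so $y_{\mathrm{ini}}=y$, and every null SNP contributes the
same positive mean to the numerator of \eqref{brivw}. By Jensen's inequality,
the contributions of all SNPs to the numerator and the denominator have bounded
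second moments. Therefore the numerator divided by $p$ converges in probability
to a positive constant, while the denominator is $O_p(p)$. \qed

\subsection{Proof of Lemma 2 and sufficient conditions for Assumption 4}

The coefficient vectors of the selection statistic, of $x_j^*$ and of
$x_j^\circ$ are mutually orthogonal. The last two have squared length
$1+\eta^{-2}$. Under Assumption 2(ii), $\varepsilon_j^*$ and
$\varepsilon_j^\circ$ are therefore independent
$N\{0,(1+\eta^{-2})\Sigma_j\}$ vectors, independent of selection.

Under Assumption 2(i), the selection event depends on the errors only through
$e_{j0}+e_{j1}+e_{j2}$. Given that event, the errors remain exchangeable. Drop
the index $j$ and take expectations conditionally. Both combinations have the
form $\sum_il_i\varepsilon_i$ with $\sum_il_i=0$ and $\sum_il_i^2=3/2$. Such a
combination is a linear combination of the differences
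$\varepsilon_i-\varepsilon_k$, and so has mean zero. Writing $z^{\otimes2}$ for
$zz^\top$, we also have
\[
\Big(\sum_il_i\varepsilon_i\Big)^{\otimes2}
=-\frac12\sum_{i\ne k}l_il_k(\varepsilon_i-\varepsilon_k)^{\otimes2}.
\]
Since $\sum_{i\ne k}l_il_k=-3/2$, the expectation is
$\frac34\E(\varepsilon_1-\varepsilon_2)^{\otimes2}$ for both combinations. \qed

\medskip
To verify Assumption 4, write $\varepsilon_i=\xi_i+\zeta_i$. The $\xi_i$ are as
in Assumption 2(ii) and are independent of the stratification terms $\zeta_i$.
The normal case is $\zeta_i=0$. By orthogonality, $(\xi^*,\xi^\circ)$ is
independent of the $\zeta_i$ and the selection statistic jointly. This gives
the lower bound on $\Var(e^\circ\mid j\in\Sl)$, and reduces the moment bound to
one for $\zeta^*$ and $\zeta^\circ$. That bound is immediate for bounded
$\zeta_i$. For bounded $\lambda$, it follows from the unconditional moment
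bound, because the normal component keeps the selection probability away from
zero. Finally, regress the outcome coordinate of each $\xi_i$ on its exposure
coordinate. The residuals are independent of the $\zeta_i$ and of all exposure
errors, and their variances are bounded below. This gives the covariance bound.

\subsection{Proof of Lemma 3}

Condition on the effects, and let $\sigma$ be the first column of
$\Sigma_j=\Sigma_{j'}$. The variable $x_{j'}$ is independent of
$\varepsilon_j$. Gaussian integration by parts gives
\[
\E(a_j\varepsilon_j)=\sigma\,\E(\partial a_j/\partial x_j)
=\sigma\,\E\{h'(x_j)-h'(x_{j'})\}.
\]
Exchanging $j$ and $j'$ reverses the sign. \qed

\section{Proof of Theorem 1}

\subsection{A limit theorem for ratio estimators}

\begin{alemma}\label{ratio}
Let $\hat\beta=\sum_iN_i/\sum_iD_i$,
$\widehat V=\sum_i(N_i-\hat\beta D_i)^2/(\sum_iD_i)^2$ and $u_i=N_i-\beta D_i$.
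Suppose that, given a $\sigma$-field $\mathcal G$, the index set is fixed and
the $u_i$ are independent with mean zero. Put
$\tau^2=\sum_i\E(u_i^2\mid\mathcal G)$. If $\sum_iD_i/K\pto1$ for some
$\mathcal G$-measurable $K$, then $\hat\beta-\beta=O_p(\tau/|K|)$. If also, for
a fixed $r\in(2,3]$,
\[
\tau^{-r}\sum_i\E(|u_i|^r\mid\mathcal G)\pto0,\qquad \sum_iD_i^2=o_p(K^2),
\]
then $\widehat V^{-1/2}(\hat\beta-\beta)\dto N(0,1)$, conditional on
$\mathcal G$.
\end{alemma}

\begin{proof}
We have $\hat\beta-\beta=\sum_iu_i/\sum_iD_i$, so Chebyshev's inequality gives
the rate. Apply Lyapunov's theorem conditionally, along subsequences on which
its condition holds almost surely. This shows that $\sum_iu_i/\tau$ is
conditionally asymptotically standard normal.

The inequality of von Bahr and Esseen (1965) states that
$\E|\sum_i\xi_i|^q\le2\sum_i\E|\xi_i|^q$ for independent centered variables and
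$1\le q\le2$. Taking $q=r/2$ and $\xi_i=u_i^2-\E(u_i^2\mid\mathcal G)$ gives
$\sum_iu_i^2/\tau^2\pto1$. The fitted residuals are
$u_i-(\hat\beta-\beta)D_i$, and $(\hat\beta-\beta)^2\sum_iD_i^2=o_p(\tau^2)$.
By the triangle inequality, their sum of squares is $\tau^2\{1+o_p(1)\}$. The
studentized estimator thus equals
$\operatorname{sign}(K)\sum_iu_i/\tau+o_p(1)$.
\end{proof}

\subsection{Consistency and asymptotic normality of the MRIVW estimator}

Condition on $\Sl$. The selected triples are independent, each with its
distribution given its own selection. All sums below run over $\Sl$. Put
\[
b_j=1+(\mu_j^*)^2+(\mu_j^\circ)^2,\qquad B=\sum_jb_j,\qquad
K=p_\lambda\kappa_\lambda,
\]
so that $T_\lambda=|K|/\sqrt B$ and $|K|\le B$. With
$U_{ji}=\alpha_{ji}+f_{ji}-\beta e_{ji}$,
\[
u_j=N_j-\beta D_j=x_j^*U_j^*-x_j^\circ U_j^\circ .
\]
By \eqref{unbiased}, $\E u_j=0$ and $\sum_j\E D_j=K$. We bound products of two
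errors by the Cauchy--Schwarz inequality and Assumption 4. Products involving a
pleiotropic effect factorize by Assumption 1. This gives
\[
\E|u_j|^r\le Cb_j^{r/2},\qquad \Var(D_j)\le Cb_j .
\]
Conditioning further on the exposure errors and pleiotropic effects, and using
Assumption 4 and Lemma 2, we obtain
\[
\E u_j^2\ge c\,\E\{(x_j^*)^2+(x_j^\circ)^2\}\ge cb_j .
\]
Hence $cB\le\tau^2\le CB$, and $\sum_jD_j/K=1+O_p(T_\lambda^{-1})$. Lemma
\ref{ratio} gives the rate.

Under the additional conditions,
\[
\frac{\max_jb_j}{B}\le\frac1{p_\lambda}
+\frac{\{\sum_j(b_j-1)^2\}^{1/2}}{|K|}\pto0 .
\]
The Lyapunov ratio is at most $C(\max_jb_j/B)^{r/2-1}$, and so tends to zero.
Also $\sum_j\E D_j^2\le\sum_j(b_j-1)^2+CB=o_p(K^2)$. Lemma \ref{ratio} now
gives the normal limit.

If the controls are null, then $\mu_j^*=\mu_{j0}$ and $\mu_j^\circ=0$. Both
$\kappa_\lambda$ and $\kappa_\lambda^+$ equal the strength defined in Section
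3, and $T_\lambda\ge\min(\kappa_\lambda,1)\sqrt{p_\lambda/2}$. The left side of
\eqref{nodom} is at most $\max_j\mu_{j0}^2/\sum_j\mu_{j0}^2$. This proves the
last assertion. \qed

\section{Proof of Theorem 2}

\subsection{Null SNPs force a departure from normality}

A distribution that shares its first $4m$ moments with the standard normal has
an atom of at most $w_m$ at zero. This is a case of the classical bound by the
Christoffel function (Akhiezer 1965). The next lemma is a quantitative version,
which remains sharp when $\pi_0$ is near a critical value.

\begin{alemma}\label{gap}
Fix $\nu\in(0,1]$ and let $H_l(t)=t^{2l-1}e^{-\nu t^2/2}$. Under Assumption
3(ii),
\[
\Delta:=\max_{1\le l\le2m}
\Big|\frac1p\sum_j\{\mu_jH_l(\mu_j)-\kappa H_l'(\mu_j)\}\Big|\ge c\,\omega\kappa,
\]
where $c$ may depend on $\nu$.
\end{alemma}

\begin{proof}
Assume $\kappa>0$. Put $v=\kappa/(1+\nu\kappa)$, so that
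$\kappa_1/2\le v\le\kappa_1/\nu$. Put $z_j=\mu_j/\sqrt v$ and
$d=\Delta/(1+\nu\kappa)$, and write
\[
[F]=\frac1p\sum_je^{-\nu vz_j^2/2}F(z_j).
\]
Then $\pi_0\le[1]\le1$. Differentiating $H_l$ shows that the $l$th average in
the lemma equals $(1+\nu\kappa)v^l[z^{2l}-(2l-1)z^{2l-2}]$. We iterate this
recursion and use the boundedness of $v$. For each fixed even polynomial $F$ of
degree $2l\le4m$, we get
\begin{equation}\label{mom}
\Big|[F]-[1]\int F\phi\Big|\le C_F\,d\,v^{-l}.
\end{equation}
Put $\epsilon=w_{m-1}-\pi_0+v$. Since $(1+\nu\kappa)v=\kappa$, it suffices to
prove
\begin{equation}\label{goal}
d\ge c\,v^{2m}(\pi_0-w_m+v)/\epsilon .
\end{equation}
Because $\epsilon\ge v$, this holds if $d\ge c_1v^{2m-1}$. We may therefore
assume $d\le c_1v^{2m-1}$, with the constant $c_1$ as small as needed.

Let $\mathrm{He}_i$ be the Hermite polynomials, which are orthogonal under
$\phi$ with squared norms $i!$. Induction on $l$ gives
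\begin{equation}\label{wallis}
\sum_{i=0}^l\frac{\mathrm{He}_{2i}(0)^2}{(2i)!}
=\sum_{i=0}^l\frac{(2i-1)!!}{(2i)!!}=\frac1{w_l}.
\end{equation}
Hence $Q_l(z)=w_l\sum_{i=0}^l\mathrm{He}_{2i}(0)\mathrm{He}_{2i}(z)/(2i)!$ is
even, has degree $2l$, and satisfies $Q_l(0)=1$ and $\int Q_l^2\phi=w_l$.

By \eqref{mom}, $[z^2]\ge\pi_0/2$ for small $c_1$. The inequality
$1-e^{-t}\ge te^{-t}$ then gives $1-[1]\ge\nu v[z^2]/2\ge cv$. The null SNPs
contribute at least $\pi_0$ to $[Q_m^2]$, so
\[
\pi_0\le[Q_m^2]\le w_m(1-cv)+Cdv^{-2m}.
\]
Thus $d\ge cv^{2m}(\pi_0-w_m+v)$. This proves \eqref{goal} when $\epsilon$
exceeds any fixed positive constant.

For small $\epsilon$, take $Q=Q_{m-1}$. Three applications of \eqref{mom} give
\begin{align*}
[Q^2\mathbf 1(z\ne0)]&\le w_{m-1}-\pi_0+Cdv^{-(2m-2)}\le C\epsilon,\\
[z^2Q^2]&\ge\pi_0\int z^2Q^2\phi-Cdv^{-(2m-1)}\ge c,\\
[z^4Q^2]&\le C(1+dv^{-2m}).
\end{align*}
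By the Cauchy--Schwarz inequality,
$[z^2Q^2]^2\le[Q^2\mathbf 1(z\ne0)]\,[z^4Q^2]$. Therefore
$1+dv^{-2m}\ge c_2/\epsilon$ for some $c_2>0$. When $\epsilon\le c_2/2$, this
yields $d\ge c_2v^{2m}/(2\epsilon)$, which implies \eqref{goal}.
\end{proof}

\subsection{Strength of the learned instrument}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ now refer to $L^2(\phi)$.
Define
\[
R_j(u)=x_j\sin(ux_j)-ux_{j'}^2\cos(ux_j),\qquad
R_{\mathcal T}=\sum_{j\in\mathcal T}R_j,\qquad
R_{\mathcal E}=\sum_{j\in\mathcal E}R_j .
\]
Averaged over the errors, the permutation and the coins, $R_{\mathcal T}$ and
$R_{\mathcal E}$ have the same mean, which we call $R$.

\begin{alemma}\label{learn}
Under Assumption 3 and \eqref{new}, $\|R\|\ge c\,\omega\kappa p$ for large $p$,
and
\[
\E\|R_{\mathcal T}-R\|^2=\E\|R_{\mathcal E}-R\|^2
\le C\sum_j(1+\mu_j^4)=o(\|R\|^2).
\]
\end{alemma}

\begin{proof}
Let $\sigma_j^2=\Var(e_j)$, and let $\bar\sigma^2$ be a fixed upper bound for
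these variances. Given the effects,
\[
\E\{x_j\sin(ux_j)\}=e^{-\sigma_j^2u^2/2}
\{\mu_j\sin(u\mu_j)+\sigma_j^2u\cos(u\mu_j)\},
\qquad \E x_{j'}^2=\mu_{j'}^2+\sigma_j^2 .
\]
Hence
\[
\E\{R_j(u)\mid\mu\}=e^{-\sigma_j^2u^2/2}
\{\mu_j\sin(u\mu_j)-u\mu_{j'}^2\cos(u\mu_j)\}.
\]
Under the random permutation,
$\E(\mu_{j'}^2\mid\mu_j)=\kappa+(\kappa-\mu_j^2)/(p-1)$. With
$L(u)=p^{-1}\sum_je^{-\sigma_j^2u^2/2}$, it follows that
\[
R(u)=\frac{L(u)}2\sum_j\{\mu_j\sin(u\mu_j)-\kappa u\cos(u\mu_j)\}+O(\kappa|u|),
\]
uniformly in $u$.

Take $\nu=1/(1+\bar\sigma^2)$. By Fourier inversion,
$H_l(t)=\int\tilde H_l(u)\sin(ut)\,du$, where $\tilde H_l$ is a polynomial
times $e^{-u^2/(2\nu)}$. Put $g_l=\tilde H_l/(L\phi)$. Since
$L(u)\ge e^{-\bar\sigma^2u^2/2}$, the function $g_l^2\phi$ is at most a fixed
polynomial times $e^{-u^2/2}$. So $\|g_l\|\le C$. Moreover,
\[
\langle g_l,R\rangle
=\frac12\sum_j\{\mu_jH_l(\mu_j)-\kappa H_l'(\mu_j)\}+O(\kappa).
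\]
Lemma \ref{gap} gives $\|R\|\ge c\,\omega\kappa p-C\kappa$. The last term is
negligible because $\omega p\to\infty$. Indeed,
$\omega p\ge\omega\kappa\sqrt p$ if $\kappa\le1$, and $\omega\ge c$ otherwise.

For the variance, note that $\|R_j\|\le|x_j|+x_{j'}^2$. Given $\mu$, the pairs
contribute independently to $R_{\mathcal T}$, with total variance at most
$C\sum_j(1+\mu_j^4)$. Let $A_P$ be the conditional mean of the contribution of
pair $P$, minus its overall mean. It depends only on the two entries that the
permutation assigns to $P$, and
$\E\|A_P\|^2\le Cp^{-1}\sum_j(1+\mu_j^4)$.

For $P\ne P'$, the assigned entries are distributed as two independent uniform
ordered pairs of distinct indices, conditioned to be disjoint. Before
conditioning, $\langle A_P,A_{P'}\rangle$ has mean zero. The event of overlap
has probability at most $4/p$ and is independent of each ordered pair
separately. Therefore, for $p\ge8$,
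\[
|\E\langle A_P,A_{P'}\rangle|\le Cp^{-1}(\E\|A_P\|^2+\E\|A_{P'}\|^2).
\]
Summing over $P$ and $P'$ proves the variance bound. Finally, \eqref{new}
implies that both $p$ and $\sum_j\mu_j^4\le p\kappa\max_j\mu_j^2$ are
$o(\omega^2\kappa^2p^2)$.
\end{proof}

\subsection{Consistency and asymptotic normality of the PS estimator}

We first note that $\omega\ge c\kappa_1^{2m}$. If $\kappa\le1$, the first
condition in \eqref{new} gives
$\omega^2\kappa p\ge\max(1/\kappa,\,cp\kappa^{4m+1})$ for large $p$. If
$\kappa>1$, then $\omega^2\kappa p\ge cp$. In both cases,
\begin{equation}\label{poly}
\omega^2\kappa p\ge cp^{1/(4m+2)}.
\end{equation}
This proves the last assertion of the theorem.

Since $k(s,t)=\int\sin(us)\sin(ut)\phi(u)\,du$, we have
$\hat h(t)=\langle R_{\mathcal T},\sin(\cdot\,t)\rangle$. Rescaling $\hat h$
changes neither $\hat\beta_{\mathrm{PS}}$ nor $\widehat V_{\mathrm{PS}}$. We
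divide it by $\|R_{\mathcal T}\|$, so that $|\hat h|\le1$, $|\hat h'|\le1$ and
$|a_j|\le1+|x_j|$.

Let $\mathcal G$ be generated by the effects, the coins and the training data,
and put $K=\|R\|$. Then
$\sum_PD_P=\langle R_{\mathcal T},R_{\mathcal E}\rangle/\|R_{\mathcal T}\|$.
Lemma \ref{learn}, together with Jensen's inequality for
$\E(R_{\mathcal E}\mid\mathcal G)$, gives
\begin{equation}\label{den}
\frac1K\sum_PD_P\pto1,\qquad \frac1K\sum_P\E(D_P\mid\mathcal G)\pto1 .
\end{equation}
The same lemma gives $\sum_PD_P^2\le C\sum_j(1+x_j^4)=o_p(K^2)$.

Put $U_j=\alpha_j+f_j-\beta e_j$ and $u_P=\sum_{j\in P}a_jU_j$. By Lemma 3 and
Assumption 1, the $u_P$ are independent and centered given $\mathcal G$. Their
total variance satisfies $\tau^2\le Cp(1+\kappa)$. Lemma \ref{ratio} yields the
stated rate.

It remains to check Lyapunov's condition. Write
$U_j=\vartheta_je_j+\tilde U_j$, where $\vartheta_j$ is bounded. The
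$\tilde U_j$ are independent of one another and of all exposure errors. They
have mean zero, variances bounded below and bounded third absolute moments.
Thus $\tau^2\ge c\sum_{j\in\mathcal E}\E(a_j^2\mid\mathcal G)$. Lemma 3 and the
Cauchy--Schwarz inequality give
\[
\sum_P\E(D_P\mid\mathcal G)=\sum_{j\in\mathcal E}\mu_j\E(a_j\mid\mathcal G)
\le C\tau\sqrt{p\kappa}.
\]
By \eqref{den}, $\tau^2\ge c\,\omega^2\kappa p$ with probability tending to
one.

Let $\tau_P^2$ be the second moment of $u_P$ given $\mathcal G$ and all
exposure errors:
\[
\tau_P^2=\Big(\sum_{j\in P}a_j\vartheta_je_j\Big)^2
+\sum_{j\in P}a_j^2\Var(\tilde U_j).
\]
The corresponding third absolute moment is at most $C\tau_P^3$. With
$\mu_{\max}=\max_j|\mu_j|$ and $e_P=\max_{j\in P}|e_j|$,
\[
\tau_P\le C(1+\mu_{\max}+e_P)(1+e_P).
\]
Put $\ell=\mu_{\max}\sqrt{\log p}+\log p$. On the event
$e_P\le C_1\sqrt{\log p}$, we have $\tau_P\le C\ell$. For a large constant
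$C_1$, the normal tail bound shows that the complementary event contributes at
most $C\ell^3/p$ to $\E(\tau_P^3\mid\mathcal G)$. Hence
\[
\sum_P\E(|u_P|^3\mid\mathcal G)\le C(\ell\tau^2+\ell^3).
\]
By \eqref{new} and \eqref{poly}, $\ell=o_p(\tau)$. Lemma \ref{ratio} with $r=3$
completes the proof. \qed

\section{Proof of Theorem 3}

We use moment matching and Hermite expansions, which are standard tools for
lower bounds in normal mixtures (see, for example, Wu and Yang 2020). The
effects will be nearly normal, so that a change in $\beta$ can be hidden by a
change in the error covariance.

\subsection{A divergence bound}

\begin{alemma}\label{div}
Let $G$ be a compactly supported distribution with $G(\{0\})\ge\pi_0$ and
moment generating function $M$. Let $0\le v\le1/4$, and suppose that
$|M'(z)-vzM(z)|\le\delta e^{C|z|}$ for all complex $z$. For $0\le\beta\le1$,
let $q_\beta$ be the density of $\mu(1,\beta)^\top+\varepsilon$, where
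$\mu\sim G$ is independent of
\[
\varepsilon\sim N(0,\Sigma_\beta),\qquad
\Sigma_\beta=\begin{pmatrix}1&-v\beta\\-v\beta&1-v\beta^2\end{pmatrix}.
\]
Then $\Sigma_\beta$ has eigenvalues in $[1/2,3/2]$, and
$\int(q_\beta-q_0)^2/q_0\le C\beta^2\delta^2$.
\end{alemma}

\begin{proof}
The operator norm of $\Sigma_\beta-I_2$ is at most $2v$. This gives the
eigenvalue bound and shows that $q_\beta/\phi_2\in L^2(\phi_2)$, where $\phi_2$
is the standard bivariate normal density. For $(x,y)$ with density $q_\beta$,
put
\[
B_\beta(s,t)=\E e^{sx+ty-(s^2+t^2)/2}
=M(s+\beta t)\,e^{-v\beta st-v\beta^2t^2/2}.
\]
The coefficient of $s^kt^l$ is
$\E\{\mathrm{He}_k(x)\mathrm{He}_l(y)\}/(k!\,l!)$. Let $S$ and $T$ be
independent complex variables with density $\pi^{-1}e^{-|z|^2}$. The monomials
$S^kT^l$ are orthogonal with squared norms $k!\,l!$. Parseval's identity
therefore gives
\[
\int(q_\beta-q_0)^2/\phi_2=\E|B_\beta(S,T)-B_0(S,T)|^2 .
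\]
With $z=s+\beta t$,
\[
\partial_\beta B_\beta(s,t)=t\{M'(z)-vzM(z)\}\,e^{-v\beta st-v\beta^2t^2/2}.
\]
Hence $|B_\beta-B_0|\le\beta\delta|t|\exp\{C(|s|+|t|)+v(|s|^2+|t|^2)\}$. Since
$2v\le1/2$, the expectation of the square is at most $C\beta^2\delta^2$.
Finally, $q_0\ge\pi_0\phi_2$.
\end{proof}

\subsection{Nearly normal effects with a prescribed null proportion}

\begin{alemma}\label{prior}
Let $0<\kappa\le1/8$ and $w_{m-1}-\pi_0\ge2\kappa$, and put $v=2\kappa$. There
is a symmetric distribution $G$ on $[-4\sqrt m,4\sqrt m]$, with variance $v$
and $G(\{0\})\ge\pi_0+\kappa$, such that
$|M'(z)-vzM(z)|\le C\omega\kappa\,e^{C|z|}$.
\end{alemma}

\begin{proof}
Put $\pi_1=\pi_0+\kappa$, and define $\theta>1$ by
\[
\frac1{\pi_1}=\frac1{w_{m-1}}+\frac1\theta\Big(\frac1{w_m}-\frac1{w_{m-1}}\Big),
\qquad\text{that is,}\qquad
\theta-1=\frac{w_{m-1}}{w_m}\cdot\frac{\pi_1-w_m}{w_{m-1}-\pi_1}.
\]
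We have $w_{m-1}-\pi_1\ge(w_{m-1}-\pi_0+\kappa)/3\ge\kappa$. Also
$w_{m-1}/w_m\le3/2$ and $\pi_1-w_m\le1/3$. Therefore
\begin{equation}\label{theta}
\kappa\le\theta-1,\qquad \kappa\theta\le1,\qquad
\kappa^{2m}(\theta-1)\le C\omega\kappa .
\end{equation}

Let $J$ be the symmetric tridiagonal matrix, indexed by $0,\ldots,2m$, with
zero diagonal, $J_{i-1,i}=\sqrt i$ for $i<2m$, and
$J_{2m-1,2m}=\sqrt{2m\theta}$. Let $\zeta$ have the spectral distribution of
$J$ at coordinate $0$, so that $\E\zeta^l=(J^l)_{00}$. Then $\zeta$ is
symmetric and $\zeta^2\le8m\theta$.

The entry $(J^l)_{00}$ is a weighted count of nearest-neighbour paths of length
$l$ from $0$ to $0$. By the Hermite recurrence, the standard normal moments are
the same counts for the infinite matrix with off-diagonal entries $\sqrt i$. No
such path of length below $4m$ reaches level $2m$, and exactly one of length
$4m$ does. Hence $\zeta$ has standard normal moments below order $4m$, and
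\[
\E\zeta^{4m}=(4m-1)!!+(2m)!\,(\theta-1).
\]

The equation $J\psi=0$ has a solution with $\psi_0=1$ and zero odd coordinates.
It has $\psi_{2i}^2=(2i-1)!!/(2i)!!$ for $i<m$, and the same expression divided
by $\theta$ for $i=m$. By \eqref{wallis}, $\sum_i\psi_i^2=1/\pi_1$. Thus
$\Pr(\zeta=0)\ge\pi_1$.

Let $G$ be the distribution of $\sqrt v\,\zeta$. Its support is as stated,
because $v\zeta^2\le16m\kappa\theta\le16m$. Moreover,
\[
M'(z)-vzM(z)=\sum_{l\ge2m}\frac{z^{2l-1}}{(2l-1)!}\,
v^l\{\E\zeta^{2l}-(2l-1)\E\zeta^{2l-2}\}.
\]
For $l=2m$, the factor multiplying $z^{2l-1}/(2l-1)!$ is
$(2m)!\,v^{2m}(\theta-1)$. For $l>2m$, both moments are at most
$(8m\theta)^{l-2m+1}(4m-3)!!$. Since $v\theta\le2$, the factor is then at most
$C^lv^{2m+1}\theta^2$ in absolute value. By \eqref{theta},
\[
v\theta^2=v+(v+v\theta)(\theta-1)\le C(\theta-1).
\]
Summing the series and using the last bound in \eqref{theta} proves the lemma.
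\end{proof}

\subsection{Completion of the proof}

Draw the effects independently from a distribution $G$ as in Lemma \ref{div}.
This prior is a mixture of uniformly permuted vectors. Suppose that it violates
the constraints of $\mathcal P(\kappa,\pi_0)$ with probability at most $1/8$.
Take $\beta_1=c\min\{1,(\delta\sqrt p)^{-1}\}$ with $c$ small. The
Kullback--Leibler divergence is at most the chi-squared divergence. By Lemma
\ref{div} and Pinsker's inequality, the data distributions for $\beta=0$ and
$\beta=\beta_1$ are therefore within $1/4$ in total variation. Under one of
them, any estimator errs by at least $\beta_1/2$ with probability at least
$3/8$. Removing the exceptional event gives
\begin{equation}\label{lecam}
\sup_{\mathcal P(\kappa,\pi_0)}
\Pr\big[|\hat\beta-\beta|\ge c\min\{1,(\delta\sqrt p)^{-1}\}\big]\ge1/4 .
\end{equation}
Choose a large constant $A$. Choose a constant $\kappa_*\le1/8$ such that
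$2\kappa_*\le w_{l-1}-w_l$ for all $l\le m$. We treat three cases in turn.

\emph{Case 1: $\kappa\ge\kappa_*$ or $p\kappa\le A$.}
Let $\lfloor p\kappa\rfloor$ effects equal $\sqrt2$, let the others be zero,
and take $\Sigma=I_2$. Even when the effects are revealed, the divergence
between $\beta=0$ and $\beta=(16p\kappa)^{-1/2}$ is at most $1/16$. The same
testing argument gives a lower bound of order $(p\kappa)^{-1/2}$. This is of
the required order, since $\omega\kappa\ge c$ when $\kappa\ge\kappa_*$.

\emph{Case 2: Case 1 fails, and either $p\kappa^2\le A$, or $m=1$ and
$1-\pi_0<2\kappa$.}
Let $G$ put mass $\kappa/4$ at each of $\pm2$ and the rest at zero. Take $v=0$.
Then $M'(z)=\kappa\sinh(2z)$, so Lemma \ref{div} applies with $\delta=\kappa$.
By Chebyshev's inequality, the number of nonzero effects lies in
$[p\kappa/4,p\kappa]$ except with probability $8/A$. On that event the
constraints hold, because $\kappa\le1-\pi_0$. Now \eqref{lecam} gives the
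order $\min\{1,(\kappa\sqrt p)^{-1}\}$. This suffices, since either
$\kappa\sqrt p$ is bounded or $\omega\ge c$.

\emph{Case 3: the remaining values.}
Here $\kappa<\kappa_*$ and $p\kappa^2>A$. Suppose first that
$w_{m-1}-\pi_0\ge2\kappa$, and take $G$ from Lemma \ref{prior}. By Chebyshev's
inequality, there are fewer than $\pi_0p$ zeros with probability at most
$1/(4p\kappa^2)$. Likewise, $\sum_j\mu_j^2<p\kappa$ with probability at most
$32m/(p\kappa)$. For large $A$, these probabilities sum to at most $1/8$. Then
\eqref{lecam} with $\delta=C\omega\kappa$ is the assertion.

If instead $w_{m-1}-\pi_0<2\kappa$, then $m\ge2$ and
$\omega\ge c\kappa^{2m-2}$. Apply the preceding paragraph to the smaller class
$\mathcal P(\kappa,w_{m-1})$, whose index is $m-1$. The choice of $\kappa_*$
permits this. The factor \eqref{omega} for that class is
$\kappa^{2m-2}/(w_{m-2}-w_{m-1}+\kappa)\le C\omega$, so its lower bound implies
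the required one. \qed

\end{document}
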